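# Bandit Submodular Coordination Beyond One Half: How Many Orderings of the Robots Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a team of $N$ robots must observe to coordinate better than Sequential Greedy in an unpredictable environment. The Bandit Sequential Greedy algorithm of Xu, Lin, and Tzoumas tracks $1/2$ of the optimum from the values of the $N$ prefixes of one ordering of the robots. Known methods with better ratios evaluate sub-teams that are drawn from an exponentially large family or chosen adaptively. We prove that the prefixes of $N^{o(1)}$ fixed orderings, that is, $N^{1+o(1)}$ sub-teams chosen before deployment, suffice for the ratio $(\sqrt5-1)/2-o(1)\approx0.618$. The guarantee holds for all monotone submodular objectives, against adaptive adversaries, with square-root tracking regret and two evaluations per robot per step. Polynomially many orderings suffice for the optimal ratio $1-1/e-\varepsilon$. Conversely, with any constant number of orderings, and even with $(1-\delta)\log_2\ln N$ of them, no algorithm improves on $1/2$ by a constant within polynomially many steps.

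## I. Introduction

Robot teams that track targets, build maps, or monitor an area repeatedly face problems of the form

$$\max_{a_{i,t}\in\mathcal V_i,\ i\in\mathcal N}\ f_t(\{a_{i,t}\}_{i\in\mathcal N}),\qquad t=1,2,\dots,\tag{1}$$

where $\mathcal N$ is a set of $N$ robots, $\mathcal V_i$ is robot $i$'s action set, and $f_t$ is monotone submodular. When $f_t$ is known, Sequential Greedy obtains $1/2$ of the optimum [2]. Xu, Lin, and Tzoumas [1] introduced Bandit Sequential Greedy (BSG) to keep this ratio when $f_t$ is unpredictable and only executed actions can be evaluated. Two features of BSG motivate this paper.

*a) A fixed observation structure.* The value of a sub-team is available only if its members' measurements are fused, and a relay chain fuses exactly the prefixes of one ordering. BSG uses nothing else, so its $N$ observed sub-teams can be provisioned before the mission.

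*b) The ratio $1/2$.* The best ratio attainable with polynomially many evaluations is $1-1/e$ [3], [4]. The randomized methods that reach it, offline [4], [5] or online [6]–[8], sample sub-teams from an exponentially large family. The deterministic method of [9] chooses its sub-teams adaptively. A single greedy pass achieves $0.5096$ when its order is drawn from all $N!$ orderings [10]. At the other extreme, $1/2$ is optimal over matroids when only bases can be evaluated [11].

The closest work on small *fixed* families concerns universal sets for unconstrained maximization [12], [13]. In particular, Adamczyk, Ueltzen, and Vondrák [13] estimate the mean of every nonnegative submodular function from polynomially many fixed sets, with an exponent that grows with the accuracy. Learning robots need the marginal gains of individual agents, which such estimates do not directly control.

**Goal.** We ask how many orderings must be observable for a team to beat $1/2$.

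**Contributions.** We give an algorithm, *Reordered Bandit Greedy* (RBG), and a lower bound for all algorithms.

| Number of orderings | Ratio | Reference |
|---|---|---|
| $1$ | $1/2$ | BSG [1] |
| at most $(1-\delta)\log_2\ln N$ | at most $1/2+o(1)$ | Theorem 3 |
| $\exp(O(\varepsilon^{-1}\sqrt{\log N}\log\log N))$ | $0.618\ldots-\varepsilon$ | Theorems 1(a), 2 |
| fewer than $2N$ | $0.618\ldots$ | Theorems 1(b), 2 |
| $N^{O_\varepsilon(1)}$ | $1-1/e-\varepsilon$ | Theorems 1(c), 2 |

The third row is the main result. With almost linearly many observable sub-teams, it closes about $89\%$ of the gap between $1/2$ and $1-1/e$.

The proofs rest on three technical contributions.

*1)* Split the team recursively, and let each robot condition on each sibling cluster with probability $(\sqrt5-1)/2$. At this probability the overlap between two clusters cancels exactly, so the recursion loses nothing at any depth (Lemma 2). Conditioning on sibling clusters with probability $1/2$ gives Winter's hierarchical value [14].

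*2)* The recursion can stop after $O(\sqrt{\log N}/\varepsilon)$ levels, while the clusters are still very large. The loss from using one fixed order inside a cluster is bounded by the interaction across a few cuts (Lemma 3), and these interactions telescope. The proof uses the convexity of the Lovász extension [16]. It also uses nearly orthogonal directions to move one agent at a time, an idea from Fischer et al. [15].

*3)* We construct a multi-scale submodular function on which a forward pass and a backward pass are both misleading (Lemma 4). We hide its optimum by smoothing in the style of [3].

## II. Bandit Submodular Coordination with $K$ Orderings

We use the following notation:

- $\mathcal N=[N]=\{1,\dots,N\}$ with $N\ge3$, and $V=\max_i|\mathcal V_i|$;
- $A_S=\{a_i:i\in S\}$ for a joint action $A=\{a_i\}_{i\in\mathcal N}$ and a sub-team $S$;
- $S_{<i}=\{j\in S:j<i\}$;
- $f(E\mid F)=f(E\cup F)-f(F)$;
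- $\varphi=(\sqrt5-1)/2$, so that $1-\varphi=\varphi^2$ and $1+\varphi=1/\varphi$.

**Agents.** The action sets are finite and disjoint. Every agent executes one action at every step.

**Objective Function.** Each $f_t$ is defined on subsets of $\bigcup_i\mathcal V_i$. It is normalized, non-decreasing, and submodular; we call such a function a *polymatroid*. We scale so that $f_t(\{a\})\le1$ for every action $a$.

**Environment.** The function $f_t$ may depend on everything that happened before step $t$, but not on the agents' random draws at step $t$.

**Bandit Feedback.** A set $\Pi$ of $K$ orderings of $\mathcal N$ is fixed in advance. After executing $A_t$, the agents may read $f_t((A_t)_S)$ whenever $S$ is a prefix of an ordering in $\Pi$. Thus at most $KN$ nonempty sub-teams are observable. BSG operates with $K=1$.

Let $O_t=\{o_{i,t}\}_{i\in\mathcal N}$ solve (1), with ties broken by a fixed rule. We measure performance as in [1], with a general ratio.

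**Definition 1** (Tracking Regret and Adversarial Effect).

$$\mathrm{Reg}^{\alpha}_T=\sum_{t=1}^T\big[\alpha f_t(O_t)-f_t(A_t)\big],\qquad \Delta(T)=\sum_{t<T}\sum_{i\in\mathcal N}\mathbf 1(o_{i,t}\ne o_{i,t+1}).$$

**Problem 1** (Coordination with Few Orderings). *Given $\alpha$, find a small set $\Pi$ and an online algorithm with $\mathbb E[\mathrm{Reg}_T^\alpha]=\tilde O\big(\sqrt{NVT(\bar\Delta+N)}\big)$, where $\bar\Delta$ is a given bound on $\mathbb E[\Delta(T)]$.*

**Remark 1** (Tuning). The bound in [1] is stated without the input $\bar\Delta$. We retain this input because a single bandit learner cannot attain the optimal tracking rate for all numbers of switches at once against an adaptive opponent [20]. Our proofs use no theorem of [1].

## III. Reordered Bandit Greedy (RBG) Algorithm

In RBG, each agent is rewarded with its marginal gain over a randomly drawn *reference sub-team*. Section III-A specifies the draw, and Section III-B the learning algorithm.

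### A. Credit Rules Supported on Few Orderings

**Definition 2** (Sound Credit Rule). *A credit rule gives each agent $i$ weights $\mu_i(X)\ge0$ on the sets $X\subseteq\mathcal N\setminus\{i\}$, with total weight $\|\mu_i\|\in(0,1]$. It is supported on $\Pi$ if every $X$ with $\mu_i(X)>0$ is the set of predecessors of $i$ in some ordering in $\Pi$. It is $\alpha$-sound if*

$$\sum_{i}\sum_X\mu_i(X)\big[f(o_i\mid A_X)-f(a_i\mid A_X)\big]\ \ge\ \alpha f(O)-f(A)\tag{2}$$

*for every polymatroid $f$ and all joint actions $A,O$ with $f(A)\le f(O)$.*

Inequality (2) is a smoothness condition in the spirit of [17]. Our two main rules label the agents with distinct words $u_1,\dots,u_N\in\{\pm1\}^m$ and call Algorithm 1.

> **Algorithm 1: Reference sub-team of agent $i$.**
>
> **Input:** coordinates $k_1,\dots,k_d\in[m]$.
>
> 1. Set $B\leftarrow\mathcal N$ and $C\leftarrow\emptyset$.
> 2. For $s=1,\dots,d$:
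>    - set $R\leftarrow\{j\in B:u_j(k_s)\ne u_i(k_s)\}$ and $B\leftarrow B\setminus R$;
>    - independently with probability $\varphi$, set $C\leftarrow C\cup R$.
> 3. Return $X=C\cup B_{<i}$.

In both rules, $\mu_i$ is $\varphi$ times the distribution of the output.

- *Shallow rule.* Let $m=\lceil8\ln N\rceil$ and $D=\lceil12\sqrt m/\varepsilon\rceil$. Fix labels with $\langle u_i,u_j\rangle\le m/2$ for $i\ne j$. Draw $d$ uniformly from $\{0,\dots,D-1\}$, and draw $k_1,\dots,k_d$ independently and uniformly from $[m]$.
- *Full rule.* Let $m=d=\lceil\log_2N\rceil$, fix any distinct labels, and take $k_s=s$.

The labels of the shallow rule can be found greedily. By Hoeffding's inequality, each chosen word excludes at most an $e^{-m/8}\le1/N$ fraction of the $2^m=N^{O(1)}$ words.

**Theorem 1** (Soundness with Few Orderings). *Let $\varepsilon\in(0,1)$.*

*(a) The shallow rule is $(\varphi-\varepsilon)$-sound. It is supported on at most*
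$$(2m)^D=\exp\!\big(O(\varepsilon^{-1}\sqrt{\log N}\,\log\log N)\big)$$
*orderings.*

*(b) The full rule is $\varphi$-sound and is supported on fewer than $2N$ orderings.*

*(c) There is a $(1-1/e-\varepsilon)$-sound rule supported on $N^{O_\varepsilon(1)}$ orderings.*

The proof is in Appendix A. Only part (c) uses the result of [13].

### B. The RBG Algorithm

Each agent runs its own copy of EXP3-SIX [18].

> **Algorithm 2: RBG, as run by agent $i$.**
>
> **Input:** $T$, $\bar\Delta$, and a credit rule.
>
> Set $\eta=\sqrt{(\bar\Delta+N)\ln(eVT)/(NVT)}$, and let $p_1$ be uniform on $\mathcal V_i$. For $t=1,\dots,T$:
>
> 1. Draw $a_{i,t}\sim p_t$ and execute it.
> 2. Independently draw $X\sim\mu_i/\|\mu_i\|$, and read $r=f_t(a_{i,t}\mid (A_t)_X)$.
> 3. Set $\hat\ell_t(a)=(1-r)\,\mathbf 1(a=a_{i,t})/(p_t(a)+\eta)$.
> 4. Let $\tilde p_t$ be the distribution proportional to $p_t(a)e^{-\eta\hat\ell_t(a)}$.
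> 5. Set $p_{t+1}(a)=(1-1/T)\,\tilde p_t(a)+1/(T|\mathcal V_i|)$.

Line 2 is permitted because $X$ and $X\cup\{i\}$ are both prefixes of an ordering in $\Pi$.

## IV. Performance Guarantees of RBG

### A. Computational Complexity of RBG

**Proposition 1** (Computational Complexity). *At each step, agent $i$ makes two function evaluations and $O(|\mathcal V_i|)$ arithmetic operations, and draws one reference sub-team. The draw takes $O(ND)$ operations under the shallow rule and $O(N\log N)$ under the full rule.*

The counts follow by inspection of Algorithms 1 and 2.

### B. Approximation Performance of RBG

**Theorem 2** (Approximation Performance). *If the credit rule is $\alpha$-sound and $\mathbb E[\Delta(T)]\le\bar\Delta$, then RBG guarantees*

$$\mathbb E[\mathrm{Reg}^\alpha_T]\le4\sqrt{NVT(\bar\Delta+N)\ln(eVT)}.$$

*In particular, Problem 1 is solvable at ratio $\varphi-o(1)$ with $N^{o(1)}$ orderings, and at ratio $1-1/e-\varepsilon$ with polynomially many.*

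The bound is proved in Appendix B. The last sentence follows from Theorem 1, taking $\varepsilon=(\ln N)^{-1/4}$ in part (a). The regret has the order stated in [1] for the ratio $1/2$, and it does not depend on $K$.

**Remark 2** (Utility Design). Give agent $i$ the utility $\sum_X\mu_i(X)f(a_i\mid A_X)$ of the shallow rule. It can be computed exactly from $N^{o(1)}$ values of $f$. By (2), every coarse correlated equilibrium has expected value at least $\varphi-\varepsilon$ times the optimum. The classical marginal-contribution utility guarantees $1/2$ [19].

## V. Fundamental Limit with Few Orderings

One might hope to beat $1/2$ by running BSG forward and backward, or along a handful of well-chosen orderings. No algorithm can do so.

**Theorem 3** (The One-Half Barrier). *For every $\varepsilon>0$ there are an integer $V$ and a constant $c>0$ with the following property. Take any $K$ orderings of $N$ agents, any centralized randomized algorithm that reads all their prefixes, and any horizon*
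$$T\le c\exp\!\big(cN^{1/2^{K-1}}\big).$$
*Then there is a time-invariant polymatroid $f$, with $V$ actions per agent and optimum $O$, such that*
$$\mathbb E\sum_{t=1}^Tf(A_t)\le\Big(\frac12+\varepsilon\Big)Tf(O).$$

The proof is in Appendix C. The function is nonzero, so we may scale its largest singleton value to $1$. The $(1/2+2\varepsilon)$-regret is then at least $\varepsilon T$, although $\Delta(T)=0$.

If $K\le(1-\delta)\log_2\ln N$ for a fixed $\delta>0$, then $N^{1/2^{K-1}}\ge\exp((\ln N)^\delta)$. The regret therefore stays linear for superpolynomially many steps. The case $K=1$ shows that BSG's ratio is optimal for the feedback it uses.

## VI. Conclusion

**Summary.** Prefix feedback from boundedly many orderings confines every algorithm to the ratio $1/2$. Subpolynomially many orderings give $0.618-o(1)$, and polynomially many give $1-1/e-\varepsilon$. Independent bandit learners attain both ratios with square-root tracking regret.

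**Limitations.** (i) The shallow rule uses fewer orderings than the full rule only for extremely large teams, so the full rule is the practical one. (ii) The exponent in Theorem 1(c) grows rapidly as $\varepsilon\to0$. (iii) RBG needs the bound $\bar\Delta$. (iv) We report no experiments.

**Future Work.** The number of orderings needed to beat $1/2$ lies between roughly $\log\log N$ and $\exp(\tilde O(\sqrt{\log N}))$. We also do not know whether $N^{o(1)}$ orderings can exceed the ratio $\varphi$.

## Appendix A: Proof of Theorem 1

Fix $f,A,O$ with $f(A)\le f(O)$. Treat $a_1,\dots,a_N,o_1,\dots,o_N$ as $2N$ distinct symbols, even when $a_i$ and $o_i$ are the same action. Let $h(E)$ be the value under $f$ of the actions named by $E$. Then $h$ is a polymatroid.

Write $\Psi_S=A_S\cup O_S$ and

$$I(E;F\mid G)=h(E\mid G)+h(F\mid G)-h(E\cup F\mid G)\ge0.$$

The chain rule $I(E;F\cup F'\mid G)=I(E;F\mid G)+I(E;F'\mid F\cup G)$ follows by expanding both sides.

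### 1. Three lemmas

**Lemma 1** (Truncation). *It suffices to prove (2) when $\sum_ih(o_i)=h(O)$.*

*Proof.* Let $c_i=h(o_i\mid O_{[i-1]})$ and

$$h'(E)=\min_{S:\,O_S\subseteq E}\Big[h(E\setminus O_S)+\sum_{i\in S}c_i\Big].$$

This is the convolution of a polymatroid with a nonnegative modular function, so it is a polymatroid [16]. We have $h'\le h$, with equality on subsets of $A$. Since $h(O_S)\ge\sum_{i\in S}c_i$ for every $S$, we also have $h'(O_S)=\sum_{i\in S}c_i$. In particular, $\sum_ih'(o_i)=h'(O)=h(O)$. Passing to $h'$ preserves the right side of (2) and cannot increase the left side. ∎

We assume $\sum_ih(o_i)=h(O)$ from now on. For disjoint $B,C\subseteq\mathcal N$, define

$$\omega(B,C)=h(O_B\mid A_C),$$
$$J(B,C)=(1-\varphi)\,h(O_B\mid A_C)+\varphi\,h(O_B\mid A_{B\cup C})-h(A_B\mid A_C).$$

For a partition $B=L\sqcup R$ and $\Phi\in\{\omega,J\}$, put

$$\mathcal T\Phi=\varphi\big[\Phi(L,C\cup R)+\Phi(R,C\cup L)\big]+(1-\varphi)\big[\Phi(L,C)+\Phi(R,C)\big].$$

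**Lemma 2** (Lossless Splitting). *With $J=J(B,C)$ and $\omega=\omega(B,C)$, we have $\mathcal TJ\ge J$ and*

$$I(\Psi_L;\Psi_R\mid A_C)\le\varphi^{-4}(\mathcal TJ-J)+\varphi^{-1}(\omega-\mathcal T\omega).\tag{3}$$

*Proof.* Everything is conditioned on $A_C$, which we omit. Let $\iota=I(A_L;A_R)$. Let the random set $Y$ include each of $A_L$ and $A_R$ independently with probability $\varphi$. By definition,

$$\begin{aligned}\mathcal TJ&=\mathbb E\big[h(O_L\mid Y)+h(O_R\mid Y)\big]-\big[h(A_L)+h(A_R)-2\varphi\iota\big]\\&=\mathbb E\,h(O_B\cup Y)-\mathbb E\,h(Y)+\mathbb E\,I(O_L;O_R\mid Y)-h(A_B)-(1-2\varphi)\iota.\end{aligned}$$

Summing over the four outcomes for $Y$ gives

$$\mathbb E\,h(Y)=\varphi h(A_B)+\varphi(1-\varphi)\iota,$$
$$\mathbb E\,h(O_B\cup Y)=(1-\varphi)h(O_B)+\varphi h(\Psi_B)+\varphi(1-\varphi)I(A_L;A_R\mid O_B).$$

The total coefficient of $\iota$ in $\mathcal TJ$ is $-(1-\varphi-\varphi^2)=0$. Hence

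$$\mathcal TJ-J=\mathbb E\,I(O_L;O_R\mid Y)+\varphi(1-\varphi)I(A_L;A_R\mid O_B)\ge\varphi^4\Sigma,\tag{4}$$

where we used $\varphi(1-\varphi)\ge(1-\varphi)^2=\varphi^4$ and set

$$\Sigma=I(O_L;O_R)+I(O_L;O_R\mid A_L)+I(O_L;O_R\mid A_R)+I(A_L;A_R\mid O_B).$$

This proves $\mathcal TJ\ge J$. Next, the chain rule gives

$$I(\Psi_L;\Psi_R)=I(O_L;A_R)+I(O_L;O_R\mid A_R)+I(A_L;O_R\mid O_L)+I(A_L;A_R\mid O_B),$$
$$I(A_L;O_R\mid O_L)=I(A_L;O_R)+I(O_L;O_R\mid A_L)-I(O_L;O_R).$$

Also, $\mathcal T\omega-\omega=I(O_L;O_R)-\varphi\,[I(O_L;A_R)+I(A_L;O_R)]$. Combining these three identities,

$$I(\Psi_L;\Psi_R)=\Sigma+(\varphi^{-1}-2)\,I(O_L;O_R)+\varphi^{-1}(\omega-\mathcal T\omega).$$

Since $\varphi^{-1}<2$, inequality (3) follows from (4). ∎

**Lemma 3** (Loss of a Fixed Order). *Let $B,C\subseteq\mathcal N$ be arbitrary. For $U\subseteq B$, put $\lambda(U)=I(\Psi_U;\Psi_{B\setminus U}\mid A_C)$. Let*

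$$\kappa=h(O_B\mid A_C)-\sum_{i\in B}h(o_i\mid A_{C\cup B_{<i}}).$$

*(i) If $U$ is a uniformly random subset of $B$, then $\kappa\le4\,\mathbb E\lambda(U)$.*

*(ii) If $\langle u_i,u_j\rangle\le m/2$ for all $i\ne j$, and $S_k=\{j\in B:u_j(k)=1\}$, then*
$$\kappa\le4\sqrt m\cdot\frac1m\sum_{k=1}^m\lambda(S_k).$$

*Proof.* We again omit the conditioning on $A_C$. Put $\psi(S)=h(\Psi_S)$ and $\bar U=B\setminus U$. For $i\in\bar U$, submodularity gives

$$\begin{aligned}h(o_i\mid A_{B_{<i}})&\ge h(o_i\mid\Psi_{U\cup B_{<i}})\\&\ge\psi(i\mid U\cup B_{<i})-h(a_i\mid\Psi_U\cup\{o_i\})\\&=\psi(i\mid U\cup B_{<i})-\psi(i\mid U)+h(o_i\mid\Psi_U).\end{aligned}$$

Sum over $i\in\bar U$. The first terms telescope to $\psi(\bar U\mid U)=\psi(\bar U)-\lambda(U)$. The last terms total at least $h(O_{\bar U}\mid\Psi_U)\ge h(O_{\bar U})-\lambda(U)$. Thus

$$\sum_{i\in\bar U}h(o_i\mid A_{B_{<i}})\ge h(O_{\bar U})-2\lambda(U)+\psi(\bar U)-\sum_{i\in\bar U}\psi(i\mid U).\tag{5}$$

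Suppose now that $U$ is random, that $\Pr(i\in\bar U)=v$ for every $i\in B$, and that

$$\mathbb E\sum_{i\in\bar U}\psi(i\mid U)\le\mathbb E\,\psi(\bar U).\tag{6}$$

Since $h(O_{\bar U})\ge\sum_{i\in\bar U}h(o_i\mid O_{B_{<i}})$, we have $\mathbb E\,h(O_{\bar U})\ge v\,h(O_B)$. Taking expectations in (5) yields

$$v\kappa\le2\,\mathbb E\lambda(U).\tag{7}$$

*(i)* Here $v=1/2$. The left side of (6) equals $\mathbb E\sum_{i\in U}\psi(i\mid U\setminus\{i\})$, which is at most $\mathbb E\psi(U)=\mathbb E\psi(\bar U)$. So (7) applies.

*(ii)* Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and put $\zeta_j=\langle\xi,u_j\rangle/\sqrt m$ for $j\in B$. The $\zeta_j$ are standard normal and almost surely distinct. Fix $\tau\ge0$ and let $U=\{j:\zeta_j<\tau\}$.

To verify (6), fix $i$ and reflect $\xi$ in the hyperplane orthogonal to $u_i$. The resulting scores $\zeta'$ have the same joint law as $\zeta$. They satisfy $\zeta'_i=-\zeta_i$ and, for $j\ne i$,

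$$\zeta'_j=\zeta_j-2\rho_{ij}\zeta_i,\qquad\rho_{ij}=\langle u_i,u_j\rangle/m\le\tfrac12.$$

If $\zeta_i\ge\tau$ and $\zeta'_j<\zeta'_i$, then $\zeta_j<(2\rho_{ij}-1)\zeta_i\le0$, so $j\in U$. By submodularity and the equality of laws,

$$\mathbb E\big[\mathbf 1(\zeta_i\ge\tau)\,\psi(i\mid U)\big]\le\mathbb E\big[\mathbf 1(\zeta_i\le-\tau)\,\psi(i\mid\{j:\zeta_j<\zeta_i\})\big].$$

Summed over $i$, the right side telescopes to $\mathbb E\psi(\{j:\zeta_j\le-\tau\})=\mathbb E\psi(\bar U)$. So (6) holds, and (7) applies with $v$ equal to the standard normal tail at $\tau$.

The function $\lambda$ is submodular, invariant under complementation in $B$, and zero at $\emptyset$ and $B$. Its Lovász extension

$$\hat\lambda(x)=\int_{\mathbb R}\lambda(\{j:x_j\ge\tau\})\,d\tau$$

is therefore convex [16], even, and positively homogeneous, hence a seminorm. Its value at the vector $(u_j(k))_{j\in B}$ is $2\lambda(S_k)$.

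Integrate (7) over $\tau\ge0$. The normal tail integrates to $1/\sqrt{2\pi}$. By symmetry, the right side integrates to $\mathbb E\hat\lambda(\zeta)$. The triangle inequality now gives

$$\frac{\kappa}{\sqrt{2\pi}}\le\mathbb E\hat\lambda(\zeta)\le\frac1{\sqrt m}\sum_{k=1}^m\mathbb E|\xi_k|\cdot2\lambda(S_k).$$

Since $\mathbb E|\xi_k|=\sqrt{2/\pi}$, part (ii) follows. ∎

### 2. Proof of parts (a) and (b)

*Orderings.* Given $k_1,\dots,k_d$ and $\sigma\in\{\pm1\}^d$, sort the agents $j$ lexicographically by

$$\big(\sigma_1u_j(k_1),\dots,\sigma_du_j(k_d),\,j\big).$$

Consider a run of Algorithm 1 for agent $i$. Choose $\sigma_s$ so that $\sigma_su_i(k_s)=1$ exactly when the $s$th coin succeeds. Then the output $X$ is the set of predecessors of $i$. The shallow rule thus needs at most $\sum_{d<D}(2m)^d\le(2m)^D$ orderings, and the full rule needs at most $2^m<2N$.

*The recursion.* By linearity, we may evaluate (2) with all agents using the same coordinates and coins. After $d$ iterations, their sets $B$ partition $\mathcal N$ into cells, and the agents in one cell share the same $C$.

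Let $J_d$ and $\omega_d$ be the expected sums of $J(B,C)$ and $\omega(B,C)$ over these cells. Averaging over the next coin replaces each summand by its image under $\mathcal T$; empty cells contribute zero. Lemma 2 and monotonicity give

$$J_d\ge J_0=(1-\varphi)h(O)+\varphi h(A\cup O)-(1+\varphi)h(A)\ge h(O)-h(A)/\varphi.\tag{8}$$

By Lemma 1, we also have

$$J_d\le\omega_d\le\sum_ih(o_i)=h(O).\tag{9}$$

*Part (b).* At depth $m$ the cells are singletons, and $h(o_i\mid A_C)-h(a_i\mid A_C)\ge J(\{i\},C)$. The left side of (2) is therefore at least $\varphi J_m\ge\varphi h(O)-h(A)$.

*Part (a).* Consider a cell $B$ at depth $d$, with reference sub-teams $X_i=C\cup B_{<i}$. The terms $h(a_i\mid A_{X_i})$ telescope to $h(A_B\mid A_C)$.

The sum of the terms $h(o_i\mid A_{X_i})$ equals $h(O_B\mid A_C)-\kappa$. By submodularity it is also at least $h(O_B\mid A_{B\cup C})$. Combine these two facts with weights $1-\varphi=\varphi^2$ and $\varphi$:

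$$\sum_{i\in B}\big[h(o_i\mid A_{X_i})-h(a_i\mid A_{X_i})\big]\ge J(B,C)-\varphi^2\kappa.$$

Let $\lambda_d$ be the expected sum of $\frac1m\sum_k\lambda(S_k)$ over the cells at depth $d$. By Lemma 3(ii), the left side of (2) is at least

$$\frac{\varphi}{D}\sum_{d<D}\big(J_d-4\varphi^2\sqrt m\,\lambda_d\big).\tag{10}$$

The coordinate $k_{d+1}$ is uniform and independent of the cells and their sets $C$. Averaging (3) over it gives

$$\lambda_d\le\varphi^{-4}(J_{d+1}-J_d)+\varphi^{-1}(\omega_d-\omega_{d+1}).$$

By (8) and (9), $J_D-J_0\le h(A)/\varphi\le h(O)/\varphi$. Hence $\sum_{d<D}\lambda_d\le(\varphi^{-5}+\varphi^{-1})h(O)$. Since $\varphi^{-2}+\varphi^2=3$, expression (10) is at least

$$\varphi h(O)-h(A)-\frac{12\sqrt m}{D}\,h(O)\ \ge\ (\varphi-\varepsilon)h(O)-h(A).\qquad∎$$

### 3. Proof of part (c)

We use the estimation theorem of [13] in the following additive form.

**Fact** ([13, Theorem 1.2]). *For every $\delta\in(0,1)$ there is a distribution $\mathcal D$ on subsets of $[N]$, with support size $N^{O_\delta(1)}$, such that for every nonnegative submodular $g$, the means of $g$ under $\mathcal D$ and under the uniform distribution differ by at most $\delta\max g$.*

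*The rule.* Let $k=2^\ell\ge\max\{16,9/\varepsilon\}$. Choose $\delta$ with $56\,\delta\,(2\ell+k^2)\,2^{\ell+k^2}\le1/k$. For $q\in\{2,\dots,k\}$ and $r\in\{\ell,\dots,\ell+k^2-1\}$, take $\ell+r$ independent draws from $\mathcal D$ and define:

- $C$, the agents whose membership bits in the first $\ell$ draws form a binary number that is at least $k-q$;
- $W$, the intersection of the other $r$ draws;
- $X_i=(C\cup W_{<i})\setminus\{i\}$.

With the exponential weights $w_q=e^{q/k-1}/k$ familiar from [5], put

$$\mu_i(X)=\sum_q\frac{w_q}{k^2}\sum_r2^r\Pr(i\in W,\ X_i=X).$$

The Fact, applied to $\mathbf 1(i\in S)$, gives $|2^r\Pr(i\in W)-1|\le1/k$. Also $|\sum_qw_q-(1-1/e)|\le1/k$. Hence $0<\|\mu_i\|\le1$. Only $N^{O_\varepsilon(1)}$ pairs $(i,X)$ have positive weight, and one ordering accommodates each.

*Soundness.* If $h(O)=0$, then $h\equiv0$ and there is nothing to prove. So normalize $h(O)=1$. Put $g(S)=h(A_S)$ and $\psi_C(S)=h(\Psi_S\mid A_C)$.

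The terms $h(a_i\mid A_{X_i})$ sum to $g(C\cup W)-g(C)$ over $i\in W\setminus C$. Over $i\in W\cap C$, they sum to at most $g(C)-g(C\setminus W)$. Moreover, $h(o_i\mid A_{X_i})\ge h(o_i\mid A_{C\cup W_{<i}})$. Lemma 3(i) with $B=W$ therefore bounds $\sum_{i\in W}[h(o_i\mid A_{X_i})-h(a_i\mid A_{X_i})]$ from below by

$$Q=h(O_W\mid A_C)-g(C\cup W)+g(C\setminus W)-4\big[2\,\mathbb E_U\psi_C(W\cap U)-\psi_C(W)\big],$$

where $U$ is a uniformly random set.

Expanded into values of $h$, the quantity $Q$ has coefficients of total absolute value at most $28$. Each value lies in $[0,2]$. As a function of one draw $S$, with the others fixed, each is the value of a fixed set together with symbols indexed by a fixed part of $S$, or by a fixed part of its complement. It is therefore submodular in $S$. Replacing the draws one at a time by uniform sets changes $2^r\mathbb EQ$ by at most $2^r\cdot56\,\delta(\ell+r)\le1/k$.

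After this replacement, $C$ and $W$ are independent product samples of densities $q/k$ and $2^{-r}\le1/k$. Let $G(x)$ be the mean of $g$ on a product sample of density $x$. It is concave and non-decreasing, with $G(0)=0$ and $G(1)=h(A)\le1$. Write $G_q=G(q/k)$. Then

$$2^r\,\mathbb E\,h(O_W\mid A_C)\ge\mathbb E\,h(O\mid A_C)\ge1-G_q.$$

The densities of $C\cup W$ and $C\setminus W$ differ by $2^{-r}$, and both are at least $(q-1)/k$. By concavity,

$$2^r\,\mathbb E\big[g(C\cup W)-g(C\setminus W)\big]\le k(G_{q-1}-G_{q-2}).$$

Let $\theta_r=2^r\mathbb E\psi_C(W)$. The bracket in $Q$ has mean $2^{-r}(\theta_{r+1}-\theta_r)$. Subadditivity and Lemma 1 give $0\le\theta_r\le1+G'(q/k)\le1+k$. On averaging over $r$, this term telescopes and costs at most $4(1+k)/k^2\le5/k$. So the left side of (2) is at least

$$\sum_{q=2}^kw_q\big[1-G_q-k(G_{q-1}-G_{q-2})\big]-\frac6k.\tag{11}$$

Since $k(w_{q+1}-w_q)\ge w_q$, summation by parts gives

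$$\sum_{q=2}^kkw_q(G_{q-1}-G_{q-2})\le G_k-\sum_{q=2}^{k-1}w_qG_{q-1}.$$

Since $w_q\le1/k$, we also have $\sum_{q=2}^kw_qG_q-\sum_{q=2}^{k-1}w_qG_{q-1}\le2/k$. Thus (11) is at least $1-1/e-h(A)-9/k$, as required. ∎

## Appendix B: Proof of Theorem 2

We adapt the analysis of [18], allowing a comparator that depends on the play.

Fix agent $i$. Let $\ell_t(a)=1-f_t(a\mid(A_t)_X)\in[0,1]$, where $X$ is its reference sub-team at step $t$. Since $i\notin X$, the vector $\ell_t$ is determined by $f_t$, $X$, and the other agents' actions. Given these and the past, $a_{i,t}$ has law $p_t$.

The update is exponential weights over action sequences $b$, under the Markov prior $\pi$ that redraws the action uniformly with probability $1/T$ at each step. If $b$ has $s$ switches, then $\ln(1/\pi(b))\le(s+1)\ln(eVT)$. The standard exponential-weights inequality gives, for every $b$,

$$\sum_t\langle p_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(b_t)\le\frac{\ln(1/\pi(b))}\eta+\frac\eta2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle.$$

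Here $\langle p_t,\hat\ell_t\rangle=\ell_t(a_{i,t})-\eta\|\hat\ell_t\|_1$, $\langle p_t,\hat\ell_t^{\,2}\rangle\le\|\hat\ell_t\|_1$, and $\mathbb E\|\hat\ell_t\|_1\le V$.

The inequality $x/(1+x)\le\ln(1+x)$ implies

$$e^{\eta\hat\ell_t(a)}\le1+\eta\,\ell_t(a)\mathbf 1(a=a_{i,t})/p_t(a).$$

The conditional mean of the right side is at most $e^{\eta\ell_t(a)}$. Hence

$$M=\sum_b\pi(b)\exp\Big(\eta\sum_t\big[\hat\ell_t(b_t)-\ell_t(b_t)\big]\Big)$$

has mean at most $1$, and $\mathbb E\ln M\le0$. For all $b$ simultaneously,

$$\eta\sum_t\big[\hat\ell_t(b_t)-\ell_t(b_t)\big]\le\ln(1/\pi(b))+\ln M.$$

Take $b_t=o_{i,t}$, and let $\Delta_i$ be its number of switches. Combining the bounds,

$$\mathbb E\sum_t\big[\ell_t(a_{i,t})-\ell_t(o_{i,t})\big]\le\frac{2(\mathbb E\Delta_i+1)\ln(eVT)}\eta+\frac32\eta VT.$$

By (2), $\mathbb E[\mathrm{Reg}^\alpha_T]$ is at most the sum over agents of the left sides, weighted by $\|\mu_i\|\le1$. Summing the right sides and substituting $\eta$ proves the theorem. ∎

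## Appendix C: Proof of Theorem 3

### 1. A function that misleads both passes

**Lemma 4.** *Let $b\ge4$ be an integer and $n=b^{b+1}$. There is a polymatroid $h$ on $\{a_i,o_i\}_{i\in[n]}$ with $h(A)\le n$ and $h(O)\ge(2-6/b)n$ such that*

$$h(o_i\mid A_{S\setminus\{i\}})\le h(a_i\mid A_{S\setminus\{i\}})-1/b\tag{12}$$

*whenever $S$ is a prefix or a suffix of $[n]$ and $i\in S$.*

*Proof.* Write $(Y,Z)$ for the set $A_Y\cup O_Z$. For $s\in[b]$, partition $[n]$ into its residue classes modulo $b^s$.

For distinct classes $P,Q$ of this partition, let $r_{PQ}(Y,Z)$ be the rank, in the quotient space $\mathbb R^P/\langle\mathbf 1_P\rangle$, of the vectors

$$\mathbf 1_{\{j\}}\ \ (j\in Y\cap P),\qquad\mathbf 1_{P\cap[i]}\ \ (i\in Z\cap Q).$$

Then $r_{PQ}(Y,\emptyset)=|Y\cap P|-\mathbf 1(P\subseteq Y)$. Since $P$ and $Q$ interleave, $r_{PQ}(Y,[n])=|P|-1$. Define

$$\rho_s(Y,Z)=b^{-s}\sum_P\sum_{Q\ne P}\big[r_{PQ}(Y,Z)-r_{PQ}(Y,\emptyset)\big],\qquad\nu_s(Y)=b^{-s}\sum_P\mathbf 1(P\subseteq Y).$$

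Each class splits into $b$ classes at the next scale, so $0\le\nu_1\le\dots\le\nu_b\le1$.

Let $\beta_s(k)=\min\{\max\{k,b^{s-1}\},b^s\}$ for $s<b$, and $\beta_b(k)=\max\{k,b^{b-1}\}$. Put

$$h_0(Y,Z)=|Y|+\Big(1-\frac2b\Big)|Z|+\frac1b\sum_{s=1}^b\big[\rho_s(Y,Z)-\beta_s(|Z|)\,\nu_s(Y)\big].$$

*Submodularity.* First consider the marginal gain of $o_i$. Its contribution from each $\rho_s$ is non-increasing in $(Y,Z)$, because ranks are submodular.

The increment of $\sum_s\beta_s(k)\nu_s(Y)$ from $k$ to $k+1$ is $0$ for $k=0$. It is $\nu_s(Y)$ for $b^{s-1}\le k<b^s$ with $s<b$, and $\nu_b(Y)$ for $k\ge b^{b-1}$. This increment is non-decreasing in both $k$ and $Y$. So the marginal gain of $o_i$ under $h_0$ is non-increasing in $(Y,Z)$, and it is at least $1-3/b>0$.

It remains to check submodularity in $Y$ for fixed $Z$. Let $t_P$ count the classes $Q\ne P$ that meet $Z$. Then

$$b^s(\rho_s-\beta_s\nu_s)=\sum_P\Big[\sum_{Q\ne P,\ Q\cap Z\ne\emptyset}\big(r_{PQ}(Y,Z)-|Y\cap P|\big)-(\beta_s-t_P)\,\mathbf 1(P\subseteq Y)\Big].$$

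We have $t_P\le\min\{|Z|,b^s\}\le\beta_s(|Z|)$, and $\mathbf 1(P\subseteq Y)$ is supermodular. So every term is submodular in $Y$, and $h_0$ is submodular.

*Monotonicity.* Let $h(Y,Z)=\min_{Y'\supseteq Y}h_0(Y',Z)$. Since $h_0$ increases with $Z$, this is the minimum of $h_0$ over all supersets. It is thus non-decreasing. It is also submodular, as one sees by taking the union and intersection of two minimizers.

The marginal gains of $h_0(\cdot,\emptyset)$ lie in $[1-1/b,1]$, because each scale subtracts at most $1/b^2$. Therefore $h(\cdot,\emptyset)=h_0(\cdot,\emptyset)$, the function $h$ is normalized, and $h(A)\le n$.

*Inequality (12).* For a class $P$ not containing $i$, the set $S\setminus\{i\}$ contains $P\cap[i]$ or $P\setminus[i]$. Either way, its vectors span $\mathbf 1_{P\cap[i]}$ in the quotient. So $\rho_s(S\setminus\{i\},\{i\})=0$ for every $s$. The left side of (12) is then at most $1-2/b$, while $h(a_i\mid A_{S\setminus\{i\}})\ge1-1/b$.

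*The value of $O$.* For every $Y$ we have $\rho_s(Y,[n])\ge(1-b^{-s})(n-b^s-|Y|)$. Hence

$$|Y|+\rho_s(Y,[n])\ge(1-b^{-s})(n-b^s)\ge(1-2/b)n.$$

Since $\sum_s\beta_s(n)\le2n$, we get $h_0(Y,[n])\ge(2-6/b)n$ for every $Y$. ∎

### 2. Hiding the optimum

Fix $b\ge4$ with $(1+1/b)/(2-6/b)\le(1+\varepsilon)/2$, and put $\gamma=1/(3b)$. All constants below depend only on $\varepsilon$.

Let $H(x,y)$ be the multilinear extension of $h$, where $x_i$ and $y_i$ are the probabilities of $o_i$ and $a_i$. On $[0,1]^{2n}$, its first partial derivatives are nonnegative and its second partial derivatives are nonpositive. Regard $G(y)=H(0,y)$ as a polynomial on $\mathbb R^n$. Write $|x|=\sum_ix_i$ and

$$e_i(y)=\partial_{x_i}H(0,y)-\partial_iG(y).$$

Call $s\in[0,1]^n$ a *segment* if $s$ or its reversal has the form $(1,\dots,1,\theta,0,\dots,0)$. Suppose $s$ is a segment, $s_i>0$, and $Y$ is a product sample with marginals $s$. Then $Y\cup\{i\}$ is a prefix or a suffix. Submodularity and (12) give

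$$e_i(s)\le-3\gamma.\tag{13}$$

Choose a smooth convex function $\vartheta$ with $\vartheta(v)=0$ for $v\le-2\gamma$ and $\vartheta(v)=v+\gamma$ for $v\ge0$. Then $0\le\vartheta'\le1$ and $\vartheta(v)\ge v+\gamma$ everywhere. Define

$$H^\circ(x,y)=G(x+y)+\sum_ix_i\,\vartheta(e_i(y)),\qquad R=H^\circ-H.$$

At $x=0$ we have $R=0$, $\partial_{y_j}R=0$, and $\partial_{x_i}R\ge\gamma$. There, the first partials of $H^\circ$ are nonnegative. Its second partials are nonpositive, since each is either $\partial_i\partial_jG$ or

$$(1-\vartheta')\,\partial_i\partial_jG+\vartheta'\,\partial_{x_i}\partial_{y_j}H.$$

By compactness, there are $\delta_0\in(0,1)$ and $c_0$ such that the following hold whenever $|x|\le\delta_0$:

- $\gamma/2\le\partial_{x_i}R\le c_0$ and $|\partial_{y_j}R|\le c_0|x|$, and hence $R\ge\gamma|x|/2$;
- the first partials of $H^\circ$ are at least $-c_0|x|$, and its second partials are at most $c_0|x|$.

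For $0<\delta<\gamma\delta_0/4$, choose a smooth, concave, non-decreasing $\chi$ on $[0,\infty)$ such that $\chi(v)=v$ near $0$, $\chi$ is constant on $[\delta,\infty)$, and $v|\chi''(v)|\le\delta$. Such a function exists because $\int_0^\delta dv/v$ diverges.

Put $\tilde H=H+\chi(R)$ for $|x|\le\delta_0$, and $\tilde H=H+\chi(\delta)$ elsewhere. The two formulas agree for $\delta_0/2\le|x|\le\delta_0$, so $\tilde H$ is smooth.

Its derivatives differ from those of $H$ only where $|x|\le2\delta/\gamma$. There, $\nabla\tilde H$ is a convex combination of $\nabla H$ and $\nabla H^\circ$, and

$$\nabla^2\tilde H=(1-\chi')\nabla^2H+\chi'\,\nabla^2H^\circ+\chi''\,\nabla R\,\nabla R^{\top}.$$

In the last term, the entries indexed by two $x$-coordinates are nonpositive. The other entries vanish at $x=0$ and otherwise have absolute value at most $(\delta/R)\,c_0^2|x|\le2c_0^2\delta/\gamma$. So for some $c_1$ independent of $\delta$, all first partials of $\tilde H$ are at least $-c_1\delta$, and all second partials are at most $c_1\delta$.

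Finally, let

$$F(x,y)=\tilde H(x,y)+c_1\delta\big[(2n+1)w-w^2/2\big],\qquad w=|x|+|y|.$$

Then $F(0,0)=0$, the first partials of $F$ are nonnegative, and its second partials are nonpositive. Also $F(\mathbf 1,0)\ge h(O)$. Fix $\delta$ small enough that $F(0,\mathbf 1)\le(1+1/b)n$. This gives

$$F(0,\mathbf 1)\le\tfrac{1+\varepsilon}2\,F(\mathbf 1,0).\tag{14}$$

Suppose $x+y$ is a segment and $|x|$ is sufficiently small. Then $\chi(R)=R$. By (13) and uniform continuity, $\vartheta(e_i(y))=0$ whenever $x_i>0$. Hence there is $\delta_1>0$ such that

$$F(x,y)=F(0,x+y)\quad\text{if }x+y\text{ is a segment and }|x|\le\delta_1.\tag{15}$$

### 3. The hard instance

By the Erdős–Szekeres theorem, any sequence of $L$ distinct numbers has a monotone subsequence of length at least $\sqrt L$. Applying it $K-1$ times, we find $N'\ge N^{1/2^{K-1}}$ agents on which each of the $K$ orderings agrees with the first ordering or reverses it. For small enough $c$, the theorem is vacuous unless $N'\ge n$.

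Among these agents, form $n$ consecutive squads of $M=\lfloor N'/n\rfloor$ agents each. The actions of all other agents have no effect on $f$. Give every agent $V=\lceil2n/\delta_1\rceil$ actions. For each squad member, independently mark one uniformly random action as *hidden*.

For a set $E$ of actions, let $x_i(E)$ be the fraction of squad $i$ whose hidden action lies in $E$. Let $y_i(E)$ be the fraction of squad $i$ with some other action in $E$. Put $f(E)=F(x(E),y(E))$.

Adding an action either raises one coordinate by $1/M$, or has no effect on this set and all its supersets. The signs of the derivatives of $F$ therefore make $f$ a polymatroid. Its optimum is at least $F(\mathbf 1,0)$.

For any joint action and any observable sub-team, $x+y$ is a segment that depends only on the sub-team. Fix the algorithm's random bits, and run it with the answers $F(0,x+y)$. It produces $T$ joint actions that are independent of the hidden actions.

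For each of these joint actions, $|x|$ has mean $n/V\le\delta_1/2$. By Hoeffding's inequality, the probability that any of them has $|x|>\delta_1$ is at most

$$T\exp\!\big(-M\delta_1^2/(2n)\big).$$

Since $M\ge N'/(2n)$, this is at most $\varepsilon/2$ for small enough $c$.

Outside this event, (15) shows that the true run coincides with the simulated one and earns $F(0,\mathbf 1)$ at every step. By (14), the expected average value is at most $1/2+\varepsilon$ times the optimum. The optimal value is the same for every choice of hidden actions, so some fixed choice satisfies this bound. ∎
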